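# A Short Proof of the Identifiability of Causal Direction under Outcome-Dependent Selection, with a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Zhang, Huang, Schölkopf and Glymour (2016) list the situations in which a post-nonlinear causal model with outcome-dependent selection may be reversible. We give a short, elementary proof of this classification. When the score of the noise is used as a variable, two differentiations show that it satisfies a Riccati equation with constant coefficients. The three exceptional noise families correspond to the three possible degrees of that equation. The theorem as printed is false, because it omits a family of reversible linear models with arbitrary noise. We prove it with the omitted solutions added, show that the additions are necessary, and remove its almost-everywhere nondegeneracy assumption. We also correct and briefly prove the companion theorem on additive noise models.

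## 1 Introduction

Restricted functional causal models can usually distinguish cause from effect, since a distribution that fits such a model in one direction seldom fits one in the other (Hoyer et al., 2009; Zhang & Hyvärinen, 2009). The main result of Zhang et al. (2016), their Theorem 1, extends this principle to samples selected on the effect. It says that a reversible post-nonlinear (PNL) model satisfies a certain differential equation, and it lists the noise distributions and mechanisms that solve the equation. We consider two questions:

- Is there a simple reason why just three noise families appear in the list?
- Is the list complete once selection is allowed?

The first question concerns the hard part of the theorem. Deriving the equation is a short computation, but solving it has required a long case analysis, of which Zhang & Hyvärinen (2009) published an outline. Later accounts quote their result (Peters et al., 2014; Prakash et al., 2026), and we know of no independent proof. We solve the equation in about a page, using only calculus and linear ordinary differential equations.

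The answer to the second question is no, so the printed statement cannot be proved word for word. The equation has two further families of solutions. One is excluded by the theorem's second equation, and the other contains reversible models. Outside these families we obtain every published conclusion.

Section 2 fixes the model of selection. Section 3 states the theorem and gives the counterexamples. Section 4 treats the companion result on identifying the mechanism. Complete proofs are in Sections S1 and S2, and they rely on no result from the papers cited.

## 2 Outcome-Dependent Selection

Let $X$ cause $Y$, and let $S=1$ indicate that a unit is sampled. Selection is *outcome-dependent* if $S$ is independent of $X$ given $Y$. The sampled units then have density

$$p_{XY\mid S=1}(x,y)=\beta(y)\,p_{XY}(x,y),\qquad \beta(y)=\frac{P(S=1\mid Y=y)}{P(S=1)}. \tag{1}$$

Following Zhang et al. (2016), we abbreviate outcome-dependent selection bias to OSB. We assume no smoothness of the density ratio $\beta\ge 0$.

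## 3 Identifiability of Causal Direction

### 3.1 The Known Argument Without Selection

PNL models in the two directions have the forms

$$Y=f_2(f_1(X)+E),\qquad E\perp\!\!\!\perp X, \tag{2}$$

$$X=g_2(g_1(Y)+\tilde E),\qquad \tilde E\perp\!\!\!\perp Y. \tag{3}$$

Here $f_2$ and $g_2$ are defined on $\mathbb R$ and have nonvanishing derivatives. The functions $f_1$ and $g_1$ are non-constant on the ranges of $g_2$ and $f_2$, respectively.

Extending a computation of Hoyer et al. (2009), Zhang & Hyvärinen (2009) derive a differential equation that holds whenever (2) and (3) give the same distribution. Their solution involves three kinds of noise density:

- Gaussian;
- *log-mix-lin-exp*, meaning $\log p(e)=c_1\exp(c_2e)+c_3e+c_4$;
- *generalized mixtures of two exponentials*, meaning $p(e)\propto\big(c_1\exp(c_2e)+c_3\exp(c_4e)\big)^{c_5}$.

They first prove separate lemmas for Gaussian noise and for linear mechanisms. They then write the equation as a four-term bilinear functional equation and set aside three degenerate cases. What remains splits into three families of solutions, taken from the handbook of Polyanin & Zaitsev (2004), each of which needs further analysis.

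Zhang et al. (2016) describe their theorem as this result with the log-density of the cause replaced by a log-ratio. Our comparison rests on that description, as we have not consulted the proofs in their supplement.

### 3.2 The Classification for PNL-OSB

Let (2) be followed by selection with density ratio $\beta(y)$, and (3) by selection with density ratio $v(x)$. Put

$$t=g_2^{-1}(x),\quad z=f_2^{-1}(y),\quad h=f_1\circ g_2,\quad h_1=g_1\circ f_2,$$

so that $e=z-h(t)$ and $\tilde e=t-h_1(z)$. Both $(t,e)$ and $(z,\tilde e)$ are coordinate systems on the plane. After the common Jacobian is cancelled, the two models give the same observed density exactly when

$$\beta(f_2(z))\,p_T(t)\,p_E(e)=v(g_2(t))\,p_Z(z)\,p_{\tilde E}(\tilde e). \tag{4}$$

Here $p_T$ and $p_Z$ are the densities of the transformed causes before selection, each in its own model. Define

$$\tilde\eta_1(t)=\log\frac{p_T(t)}{v(g_2(t))},\qquad \eta_2(e)=\log p_E(e), \tag{5}$$

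the former wherever its numerator and denominator are positive. Where also $h'\neq0$, put

$$A=\tilde\eta_1''/h',\qquad B=h''/h'. \tag{6}$$

**Theorem 1.** *Let $p_E$, $p_T$, $f_1$, $f_2$, $g_1$, $g_2$ and $v$ be three times differentiable, with $p_E>0$ on $\mathbb R$.*

*(a) Suppose (4) holds. At every point of the support of the data where $\tilde\eta_1$ is defined and $\eta_2''h'\ne0$,*

$$\tilde\eta_1'''-\frac{\tilde\eta_1''h''}{h'}=\Big(\frac{\eta_2'\eta_2'''}{\eta_2''}-2\eta_2''\Big)h'h''-\frac{\eta_2'''}{\eta_2''}\,h'\tilde\eta_1''+\eta_2'\Big(h'''-\frac{h''^2}{h'}\Big) \tag{7}$$

*and*

$$\frac1{h_1'}=\frac{\tilde\eta_1''+\eta_2''h'^2-\eta_2'h''}{\eta_2''h'}. \tag{8}$$

*(b) If (7) holds at every $(t,e)$ with $\eta_2''h'\neq0$, then one of the rows of Table 1 applies.*

*(c) If (8) also holds at these points, then row 6 is impossible.*

**Table 1.** The solutions of (7). Rows 1–4 form the table of Zhang et al. (2016). Their text mentions five conditions, but their table has these four. "Linear" allows an intercept.

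| | $p_E$ | $h$ |
|---|---|---|
| 1 | Gaussian | linear |
| 2 | log-mix-lin-exp | linear |
| 3 | log-mix-lin-exp | strictly monotonic, with $h'\to0$ as $t\to+\infty$ or as $t\to-\infty$ |
| 4 | generalized mixture of two exponentials | as in row 3 |
| 5 | arbitrary | linear, and moreover $\tilde\eta_1''\equiv0$ |
| 6 | Gaussian | $k_0+k_1\exp(k_2t)$ with $k_1k_2\ne0$ |

The original theorem also assumes that $\eta_2''h'\neq0$ almost everywhere. We do not need this assumption.

When $\beta$, $v$ and $p_T$ are positive, the support is the whole plane, and the three parts combine as follows.

**Corollary 2.** *Under the assumptions of Theorem 1, suppose (4) holds with $\beta$, $v$ and $p_T$ positive. Then one of rows 1–4 applies, unless $h''\equiv\tilde\eta_1''\equiv0$. In particular, one of rows 1–4 applies if $h$ is nonlinear or if $\exp\tilde\eta_1$ is integrable.*

The idea behind part (b) is to use the score $u=\eta_2'$ as a variable and to write $\eta_2''=P(u)$. Equation (7) then says that $(A-uB)P'+2BP$ is affine in $u$. The second derivative of this expression is simply $(A-uB)P'''$. Hence either $A\equiv B\equiv0$, which is row 5, or $P$ is a polynomial of degree 0, 1 or 2. These three degrees give the three noise families.

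Part (a) is the computation of the papers cited above, repeated for completeness. Relations corresponding to (11) and (12) below occur in one branch of the analysis of Zhang & Hyvärinen (2009, Eq. 14), and the linearization of a Riccati equation is classical. What we add is the direct derivation of these relations, which removes the other branches, and the use of $h(t)$ as a variable, which makes the remaining equations linear with constant coefficients.

### 3.3 Why the Additional Rows Are Needed

**Row 5 contains reversible models.** Let $Y=kX+E$ with $k\ne0$, with $p_X$ bounded and $p_E$ arbitrary. Suppose $\int\beta(y)\,dy<\infty$. Define a reverse model by

$$X=Y/k+\tilde E,\qquad \tilde E\overset{d}{=}-E/k,\qquad p_Y\propto\beta,\qquad v\propto p_X .$$

Since $v$ is bounded, it comes from a valid selection probability. Both observed densities are proportional to $p_X(x)\,\beta(y)\,p_E(y-kx)$, so they are equal.

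For instance, take $k=1$, $X$ standard Gaussian, $E$ standard Cauchy, and $P(S=1\mid y)=\exp(-y^2/2)$. All densities and density ratios are smooth and positive, and

$$\eta_2''h'=\frac{2(e^2-1)}{(1+e^2)^2}$$

vanishes only at $e=\pm1$. Thus every hypothesis of the printed theorem holds. Its conclusion fails, because $\eta_2''$ changes sign here and has constant sign in each of the three listed families.

**Row 6 contains solutions of (7).** Take $E$ standard Gaussian, $h(t)=\exp t$, and $v(g_2(t))\propto p_T(t)\exp(-\tfrac12\exp 2t)$ with $p_T$ Gaussian. Both sides of (7) equal $2\exp 2t$.

Without selection, $\exp\tilde\eta_1$ is a probability density, and this is what allows Zhang & Hyvärinen (2009) to discard both families. With selection, $\exp\tilde\eta_1$ need not be integrable.

## 4 Identifiability of the Mechanism in ANM-OSB

Theorem 2 of Zhang et al. (2016) compares two additive noise models (ANMs) with the same direction. These are $Y=f^{(i)}(X)+E_i$ for $i=1,2$, with cause densities $p_X^{(i)}$ and density ratios $\beta_i$. As in their logarithmic formulation, the densities and ratios are positive. With $\beta_r=\beta_2/\beta_1$, the observed densities agree when

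$$\log\beta_r(y)=\log\frac{p_X^{(1)}(x)}{p_X^{(2)}(x)}+\log p_{E_1}\big(y-f^{(1)}(x)\big)-\log p_{E_2}\big(y-f^{(2)}(x)\big). \tag{9}$$

**Theorem 3.** *Suppose (9) holds, the $f^{(i)}$ and $p_{E_i}$ are twice differentiable, and $f^{(1)}$ is non-constant. Write $\kappa_i=(\log p_{E_i})''$. Then one of the following holds.*

*(a) For some constants $c_1,c_2$, we have $f^{(2)}=f^{(1)}+c_1$ and*

$$\beta_r(y)\propto\exp(c_2y),\qquad p_X^{(2)}\propto p_X^{(1)}\exp(-c_2f^{(1)}),\qquad p_{E_2}(e-c_1)\propto p_{E_1}(e)\exp(-c_2e).$$

*(b) Both noises are Gaussian, with $\kappa_i\equiv a_i$. The function $f^{(2)}-(a_1/a_2)f^{(1)}$ is constant, and $(\log\beta_r)''=a_1-a_2$.*

*(c) Both noises are log-mix-lin-exp, with $\kappa_i(e)=a_i\exp(\lambda e)$ and $\lambda\neq0$. The function $a_1\exp(-\lambda f^{(1)})-a_2\exp(-\lambda f^{(2)})$ is a constant $C$, and $(\log\beta_r)''=C\exp(\lambda y)$.*

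Cases (a) and (b) are the published ones. Case (c) is missing there, and it does occur. Take $p_E(e)=\exp(e-\exp e)$, $f^{(1)}(x)=x$ and $\beta_1(y)\propto\exp(-\exp y)$. With $f^{(2)}(x)=-\log(1+\exp(-x))$, direct substitution gives

$$\exp(-\exp y)\,p_X(x)\,p_E(y-x)=\frac{p_X(x)}{1+\exp x}\;p_E\big(y-f^{(2)}(x)\big).$$

The selected data therefore follow an ANM with a different mechanism and no selection. This example shows that Corollary 3(a) of Zhang et al. (2016) needs the same exception.

## 5 Conclusion and Discussions

The exceptional noise distributions in rows 1–4 are those whose score solves a Riccati equation with constant coefficients. This fact replaces the earlier case analysis.

The corrected classification supports the conclusion of Zhang et al. (2016) that the causal direction is generically identifiable within the PNL class. That conclusion does not carry over to the linear subclass. There, an integrable selection weight and a bounded density of the cause can exchange roles, whatever the distribution of the noise.

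## Supplement: Proofs

### S1. Proof of Theorem 1

**Part (a).** Use the coordinates $(z,\tilde e)$, so that $t=h_1(z)+\tilde e$ and $e=z-h(t)$. Work in a rectangle around the given point on which $L=\tilde\eta_1(t)+\eta_2(e)$ is defined. For $z$ in $K=\{z:\beta(f_2(z))>0\}$, equation (4) gives

$$L=\log\frac{p_Z(z)}{\beta(f_2(z))}+\log p_{\tilde E}(\tilde e).$$

So, for fixed $\tilde e$, the differentiable function $\partial L/\partial\tilde e=\tilde\eta_1'-\eta_2'h'$ takes the same value at all these $z$. The given point lies in the support, so its $z$-coordinate is an accumulation point of $K$. The $z$-derivative therefore vanishes there:

$$h_1'\,\big(\tilde\eta_1''+\eta_2''h'^2-\eta_2'h''\big)-\eta_2''h'=0.$$

As $\eta_2''h'\ne0$, we get $h_1'\neq0$ and (8). In the notation (6), equation (8) reads

$$\frac1{h_1'(z)}=h'+\frac{A-\eta_2'B}{\eta_2''}. \tag{8$'$}$$

This also holds for nearby $t$ with the same $z$. Differentiate in $t$ with $z$ fixed, using $\partial e/\partial t=-h'$ and $h''=h'B$, and multiply by $\eta_2''$:

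$$A'-\eta_2'B'+h'\Big[(A-\eta_2'B)\frac{\eta_2'''}{\eta_2''}+2B\eta_2''\Big]=0. \tag{7$'$}$$

Since $h'A'=\tilde\eta_1'''-\tilde\eta_1''h''/h'$ and $h'B'=h'''-h''^2/h'$, equation (7′) multiplied by $h'$ is (7).

**Part (b).** Let $I$ be a maximal open interval on which $h'\ne0$, and $J$ a maximal open interval on which $\eta_2''\neq0$. The first exists because $h$ is non-constant, and the second because a probability density on $\mathbb R$ cannot have an affine logarithm.

If $A\equiv B\equiv0$ on $I$, then $h'$ is a nonzero constant on $I$. Hence $I=\mathbb R$, and row 5 applies. Assume from now on that this is not the case.

*Step 1: the Riccati equation.* On $J$, use $u=\eta_2'(e)$ as the variable and write $\eta_2''=P(u)$. Then $P$ is differentiable and nowhere zero, and $P'(u)=\eta_2'''/\eta_2''$. Equation (7′) becomes

$$A'-uB'+h'\big[(A-uB)P'(u)+2BP(u)\big]=0\qquad(t\in I,\ u\in\eta_2'(J)). \tag{10}$$

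Fix $u_0\in\eta_2'(J)$. There is a $t\in I$ with $A-u_0B\ne0$. Otherwise $A'-u_0B'$ would also vanish on $I$, and (10) would give $B\equiv0$ and then $A\equiv0$.

For such a $t$, equation (10) expresses $P'$ near $u_0$ as a smooth function of $u$ and $P$. So $P$ is infinitely differentiable there. Differentiating (10) twice in $u$ leaves

$$h'\,(A-uB)\,P'''(u)=0 .$$

Thus $P'''(u_0)=0$. Since $u_0$ was arbitrary, $P(u)=au^2+bu+c$ for some constants $a,b,c$. That is,

$$\eta_2''=a\,\eta_2'^{\,2}+b\,\eta_2'+c\quad\text{on }J. \tag{11}$$

*Step 2: the equation for $h$.* The bracket in (10) now equals $(bA+2cB)+u(2aA+bB)$. Regard $A$, $B$ and $w=h'$ as functions of $s=h(t)$, and denote $d/ds$ by a dot. Comparing coefficients of powers of $u$ in (10), and using $B=h''/h'$, gives

$$\dot A=-bA-2cB,\qquad \dot B=2aA+bB,\qquad \dot w=B. \tag{12}$$

This system is linear with constant coefficients, so its solution extends to all real $s$. It implies

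$$\ddot B=\Delta B,\qquad\text{where }\Delta=b^2-4ac.$$

*Step 3: $I=J=\mathbb R$.* We have $(\log|h'|)'=B(h(t))$ on $I$, and $(\log|\eta_2''|)'=2a\eta_2'+b$ on $J$. Both right-hand sides are continuous on all of $\mathbb R$, so both logarithms stay bounded near any finite endpoint. By maximality, however, $h'$ or $\eta_2''$ would vanish at such an endpoint. Hence there is none. In particular, $h$ is strictly monotonic.

*Step 4: reading off the table.*

- If $a=b=0$, then $\eta_2''$ is constant and $E$ is Gaussian. By (12), $B=h''/h'$ is constant. This gives row 1 if $B=0$, and row 6 otherwise.

- If $a=0$ and $b\ne0$, then $\eta_2'''=b\eta_2''$, so $p_E$ is log-mix-lin-exp. Also $\Delta=b^2>0$. If $B\equiv0$, this gives row 2.

- If $a\ne0$, then by (11) the positive function $m=p_E^{-a}$ satisfies $m''-bm'+acm=0$ on $\mathbb R$. For $\Delta<0$, every solution has a zero. For $\Delta=0$, the only solutions without zeros are multiples of $\exp(be/2)$, which would make $\eta_2''$ vanish. Hence $\Delta>0$, and $p_E=m^{-1/a}$ is a generalized mixture of two exponentials. Moreover $B\not\equiv0$, since otherwise (12) would force $A\equiv0$.

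To obtain rows 3 and 4, it remains to show that $h'\to0$ at one end of the line when $\Delta>0$ and $B\not\equiv0$. In that case

$$w(s)=k_0+k_+\exp(\sqrt\Delta\,s)+k_-\exp(-\sqrt\Delta\,s),\qquad (k_+,k_-)\neq(0,0).$$

Suppose $k_+\ne0$; the other case is symmetric. Then $dt/ds=1/w(s)$ is integrable near $s=+\infty$. If $h$ were unbounded above, it would therefore reach $+\infty$ at a finite $t$, which is impossible. So the monotonic function $h$ has a finite limit $s_*$ at one end of the line. At that end $h'=w(h)\to w(s_*)$, and this limit must be $0$ because $h$ converges.

**Part (c).** In row 6, both $\eta_2''$ and $B$ are nonzero constants. For fixed $t$, the right-hand side of (8′) is then a non-constant affine function of $e$, so it has a zero. The left-hand side cannot vanish. ∎

**Remark (vanishing densities).** Suppose (7) is known only for $t$ in an open interval $D$ on which $\tilde\eta_1$ is defined and $h$ is non-constant. Choose $I$ maximal within $D$. The same proof gives $I=D$ and all the conclusions on $D$, apart from the limit of $h'$, which refers to the whole line.

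If $v>0$ everywhere and $D$ is a component of $\{p_T>0\}$, then $D=\mathbb R$ automatically. Indeed, $\tilde\eta_1''=h'A(h)$ is bounded near any finite endpoint of $D$, so $p_T=(v\circ g_2)\exp\tilde\eta_1$ cannot tend to zero there. Taking $\beta=v=1$ thus recovers the conclusions about the noise and $h$ in Theorem 8 of Zhang & Hyvärinen (2009).

### S2. Proof of Theorem 3

Neither $\kappa_i$ vanishes identically, because $p_{E_i}$ is integrable. Differentiate (9) in $y$, and then once more in $y$ or in $x$:

$$(\log\beta_r)''(y)=\kappa_1\big(y-f^{(1)}(x)\big)-\kappa_2\big(y-f^{(2)}(x)\big), \tag{13}$$

$$f^{(1)\prime}(x)\,\kappa_1\big(y-f^{(1)}(x)\big)=f^{(2)\prime}(x)\,\kappa_2\big(y-f^{(2)}(x)\big). \tag{14}$$

Let $d=f^{(2)}-f^{(1)}$. If $d$ is constant, choose $x$ with $f^{(1)\prime}(x)\ne0$. Then (13) and (14) give $(\log\beta_r)''=0$. Substituting $y=f^{(1)}(x)+e$ in (9) and separating $x$ from $e$ gives the rest of (a).

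Otherwise choose $x_0$ with $d'(x_0)\ne0$. By (14), $f^{(1)\prime}$ and $f^{(2)\prime}$ have the same zeros, so neither vanishes near $x_0$. With $r=f^{(2)\prime}/f^{(1)\prime}$, equation (14) says that

$$\kappa_1(e+d(x))=r(x)\,\kappa_2(e)$$

for all $e$ and all $x$ near $x_0$. Since $d$ has a differentiable local inverse, $\kappa_1$ is differentiable. Differentiating in $x$ at $x_0$ gives $\kappa_1'=\lambda\kappa_1$, where $\lambda=r'(x_0)/\big(r(x_0)d'(x_0)\big)$.

Hence $\kappa_i(e)=a_i\exp(\lambda e)$ with $a_i\ne0$, for $i=1,2$. If $\lambda=0$, then (13) and (14) give (b). If $\lambda\ne0$, then (13) gives (c). ∎
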